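\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\agr}{agr}
\def\C{\mathcal{C}}
\def\F{\mathcal{F}}
\def\R{\mathcal{R}}
\def\Y{\mathcal{Y}}
\def\eps{\epsilon}
\def\sse{\subseteq}
\def\NP{\mathsf{NP}}
\def\Ppoly{\mathsf{P/poly}}

\title{Amplified Hardness Without APX-Hardness:\\
A Trichotomy for Weighted-Range Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dughmi, Fu and Kleinberg showed that APX-hardness of two-player welfare
maximization prevents efficient maximal-in-weighted-range (MIWR)
mechanisms from beating the trivial ratio $1/k$ for $k$ players. We
determine how far this can be pushed, for constant $k$ and non-uniform
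computation. Under weaker closure properties than theirs, a
polynomial-time randomized MIWR mechanism with ratio $r/k+\eps$ yields
an FPTAS for $r+1$ players. Thus strong NP-hardness already triggers the
barrier, unless $\NP\sse\Ppoly$. We deduce a trichotomy: for every
regular valuation class satisfying a mild extra condition, the best
ratio of a pseudo-polynomial-time randomized MIWR mechanism is exactly
$1/k$, $2/k$ or $1$, and the same case holds for every $k\ge2$.

We also show that weak NP-hardness does not suffice under our closure
properties. For budgeted additive valuations, where maximal-in-range
mechanisms face the $1/k$ barrier, a single fixed weighted range has
ratio $1-\eps$ and can be optimized over exactly in polynomial time with
polynomial advice.
\end{abstract}

\section{Introduction}

How hard must an allocation problem be before VCG payments can do no
better than selling all the items as one lot? These payments make an
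algorithm truthful when it is \emph{maximal in range} (MIR), that is,
when it optimizes exactly over a set of allocations fixed in
advance~\cite{NR07}. With $k$ players, selling one lot achieves ratio
$1/k$. Dobzinski and Dughmi~\cite{DD09} showed that it can help to give
each allocation a weight, maximize weight times welfare, and carry out
the winning allocation with probability equal to its weight. Such
mechanisms are \emph{maximal in weighted range} (MIWR).

Dughmi, Fu and Kleinberg~\cite{DFK09} proved two barriers at $1/k$,
assuming $\NP\not\sse\Ppoly$. The first covers randomized MIWR
mechanisms, for any \emph{regular} valuation class whose two-player
problem is APX-hard. The second covers budgeted additive valuations,
which have an FPTAS, but only for randomized MIR mechanisms. This leaves
open what weights can do between these two levels of hardness. It also
leaves open which ratios other than $1/k$ can be optimal.

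\subsection{Our contributions}

We first replace APX-hardness by the absence of an FPTAS, and two
players by any number. We only need the class to be \emph{weakly
regular}, which requires closure under disjoint union with additive
valuations, and not under all disjoint unions. Definitions are in
Section~\ref{sec:prelim}. Throughout, $k\ge2$ is a constant.

\begin{theorem}\label{thm:amp}
Let $\C$ be weakly regular, let $1\le r<k$ be an integer, and let
$\eps>0$. Suppose a randomized MIWR mechanism for $k$ players with
valuations in $\C$ has ratio $r/k+\eps$.
\begin{enumerate}
\item If it runs in polynomial time, then $(r+1)$-player welfare
maximization over $\C$ has a non-uniform FPTAS.
\item If it runs in pseudo-polynomial time, then that problem can be
solved exactly in non-uniform pseudo-polynomial time.
\end{enumerate}
In particular, if the $(r+1)$-player problem is strongly NP-hard, no
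such efficient mechanism exists unless $\NP\sse\Ppoly$.
\end{theorem}

Part 2 has a simple converse, so it identifies the optimal ratio. We
then show that three players can simulate any constant number, provided
the class is regular and \emph{flexible}. For flexibility it is enough
that, in one valuation of the class, some item has zero marginal value
at one set and positive marginal value at another.

\begin{theorem}\label{thm:tri}
For every flexible regular class $\C$ there is an $r\in\{1,2,\infty\}$
such that, for every $k$, the best ratio of a non-uniform
pseudo-polynomial-time randomized MIWR mechanism is exactly
$\min(1,r/k)$. A deterministic MIR mechanism attains it. The same holds,
with a possibly smaller $r\in\{1,2,\infty\}$, for non-uniform
polynomial-time randomized MIR mechanisms. If $\NP\not\sse\Ppoly$, then
in both statements $r=1$ for coverage valuations, $r=2$ for supermodular
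valuations, and $r=\infty$ for gross substitutes.
\end{theorem}

Finally, the FPTAS in Theorem~\ref{thm:amp} cannot be upgraded to an
exact polynomial-time algorithm, unless $\NP\sse\Ppoly$. Consider the
valuations $v(S)=\min(B,a(S))+b(S)$, with $a,b$ additive and
nonnegative. They form a weakly regular class that contains the budgeted
additive valuations. Its two-player problem contains {\sc Partition}.

\begin{theorem}\label{thm:example}
For this class and every $\eps>0$, there is a non-uniform MIWR mechanism
for $k$ players with ratio $1-\eps$, running in worst-case time
polynomial in the input length and $1/\eps$. For $m$ items it uses one
fixed weighted range, with $O(m^3)$ distinct weights.
\end{theorem}

So the second barrier of~\cite{DFK09} does not extend to non-uniform
MIWR mechanisms. A random string serves as the advice with probability
at least $1-2^{-m}$. We do not know how to construct it
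deterministically in polynomial time.

\subsection{Our techniques}

To use a MIR mechanism as an exact solver, one finds a set of items on
which its range contains every allocation. With weights, the mechanism
may prefer a worse allocation of larger weight. To obtain an FPTAS, we
must therefore control the weight of its output to within an inverse
polynomial. The following lemma does this by planting an \emph{anchor},
a fixed assignment of further items. We write $\agr(\sigma,x)$ for the
number of items in the domain of $\sigma$ on which the allocation $x$
agrees with $\sigma$.

\begin{lemma}\label{lem:anchor}
Fix integers $1\le r<k$ and $\eps\in(0,1)$. There is a positive integer
$z$ such that the following holds for all $s\ge1$, $d\in(0,1/z]$ and
$m\ge\poly(s/d)$. Let $w$ give each allocation a weight in $[0,1]$, and
suppose that
\[
\mathbb{E}_{\pi\in[k]^m}\Big[\max_x\, w(x)\agr(\pi,x)\Big]\ge(r/k+\eps)m
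\]
for uniformly random $\pi$. Then there are a set $Q$ of more than $r$
players, disjoint item sets $H\ne\emptyset$ and $T$ with $|T|\ge s$, an
anchor $\sigma:H\to Q$, and $t\ge1/k$ such that:
\begin{enumerate}
\item[(i)] For every $\tau:T\to Q$, some allocation of weight at least
$t$ extends both $\sigma$ and $\tau$.
\item[(ii)] Let $u(x)=\agr(\sigma,x)/|H|$. If $w(x)>(1+d)t$ and
$0\le\mu\le1/z$, then $w(x)(u(x)+\mu)<t(1+\mu)$.
\end{enumerate}
\end{lemma}

We prove it by maximizing a potential that trades weight against
entropy. A neighbor at relative distance $\xi$ accounts for only
$O(\xi\log(1/\xi))$ entropy per item. Because of this, the exchange rate
need only be $O(\log(1/d))$, and we lose only a polynomial factor in the
number of items.

For Theorem~\ref{thm:example} we use weights to break ties. The
obstacle is a circularity. Finer weights require finer rounding of the
valuations, which creates more families of ties to break. We escape it
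with a nonlinear tie-breaking function whose number of values does not
depend on the rounding precision.

\subsection{History of these results}

The shattering method is due to Papadimitriou, Schapira and
Singer~\cite{PSS08}. It was adapted to auctions
in~\cite{MPSS09,BU09,DFK09}, which were merged in~\cite{BDF10}. From
\cite{DFK09} we take a covering lemma, the idea of mixing a hard
instance with a perfect valuation profile, and the idea of trading
players against weight. Their argument controls weights to constant
precision.

Daniely, Schapira and Shahaf~\cite{DSS15} and Qiu and
Weinberg~\cite{QW24} sharpened the dependence on $m$ for unweighted
ranges over specific classes. Dughmi and Vondr\'ak~\cite{DV11} and
Dobzinski and Vondr\'ak~\cite{DV12} proved lower bounds for all
truthful-in-expectation mechanisms, using specially built submodular
valuations. These results do not give a criterion for an arbitrary
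class. Some restriction on lotteries is needed for a $1/k$ barrier,
since Dughmi, Roughgarden and Yan~\cite{DRY11} achieve $1-1/e$ for
coverage valuations in expected polynomial time.

Random perturbations were used to build truthful approximation schemes
by Dughmi and Roughgarden~\cite{DR10} and V\"ocking~\cite{V12}. Theorem
\ref{thm:example} needs one perturbation that works for every input. Its
proof borrows from the isolation lemma~\cite{MVV87} and its
divide-and-conquer variants, such as~\cite{AGKS15}. The gadget in
Section~\ref{sec:tri} adapts the familiar device of splitting a vertex
into a path in matching problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Combinatorial Auctions}

An allocation is a map $x:[m]\to[k]\cup\{*\}$, where $*$ marks unsold
items. It is \emph{total} if it avoids $*$. Valuations are monotone and
vanish on the empty set. The welfare of $x$ is
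$v(x)=\sum_i v_i(x^{-1}(i))$. Its maximum $OPT$ is attained by a total
allocation. The \emph{perfect profile} of $\pi\in[k]^m$ is the additive
profile in which item $j$ is worth $1$ to player $\pi(j)$ and $0$ to the
others. Its welfare function is $\agr(\pi,\cdot)$. A family
\emph{shatters} $(U,Q)$ if every map $U\to Q$ is a restriction of one of
its members.

\subsection{Valuation Classes}

For valuations $v,v'$ on disjoint sets $M,M'$, their disjoint union is
$(v\oplus v')(S)=v(S\cap M)+v'(S\cap M')$.

\begin{definition}
A class is \emph{weakly regular} if it contains all additive valuations
and is closed under nonnegative scaling, renaming of items, and disjoint
union with an additive valuation. It is \emph{regular} if it is also
closed under all disjoint unions. It is \emph{flexible} if at least one
of the following holds.
\begin{enumerate}
\item[(a)] In some valuation of the class, some item has zero marginal
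value at one set and positive marginal value at another.
\item[(b)] The class is closed under replacing $v(S)$ by $v(S)+c|S|$,
for $c\ge0$.
\end{enumerate}
\end{definition}

Here an item's marginal value is taken at sets not containing it. Our
regularity is equivalent to that of~\cite{DFK09}. Coverage, submodular,
XOS, subadditive, supermodular and gross substitutes valuations all form
flexible regular classes.

\subsection{MIR and MIWR}

For each $m$, a MIWR mechanism fixes a function $w$ from allocations to
$[0,1]$. Given the valuations, it computes an $x$ maximizing $w(x)v(x)$.
It implements $x$ with probability $w(x)$ and otherwise sells nothing.
It is MIR if $w$ takes values in $\{0,1\}$. A \emph{randomized} MIWR or
MIR mechanism lets $w$ depend also on coins tossed beforehand. The ratio
is the worst case of expected welfare divided by $OPT$.

\subsection{Technical Assumptions}

Valuations are rational and are given by descriptions that can be
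evaluated in polynomial time. The closure operations, including
many-fold disjoint unions, take polynomial time on descriptions.
\emph{Pseudo-polynomial time} refers to integer-valued instances, and
means time polynomial in the input length plus $\sum_i v_i([m])$.

Algorithms and mechanisms may be non-uniform. Their advice is
polynomially long and may depend on $m$, on the size of the instance,
and on the requested accuracy. For a given mechanism, $w$ depends only
on $m$ and the initial coins. Our reductions read the computed
allocation $x$.\footnote{Seeing only the implemented allocation would
suffice. In Section~\ref{sec:reduction} we have $w(x)\ge1/k$, so
repetition reveals $x$ except with exponentially small probability. The
cancellation coins can then be fixed as advice.}

\section{Amplified Hardness for Valuations Without an FPTAS}

In this section we prove Lemma~\ref{lem:anchor} and then
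Theorem~\ref{thm:amp}. Section~\ref{sec:players} chooses the players so
as to exclude competing allocations that are heavier by a constant
factor. Section~\ref{sec:anchor} chooses the anchor so as to exclude
those that are only slightly heavier.

\subsection{Weighted Shattering}

We use a weighted form of the covering lemma of~\cite{DFK09}, derived in
Appendix~\ref{app:shatter}. The \emph{density} of a subset of $Q^P$ is
its size divided by $|Q|^{|P|}$.

\begin{lemma}\label{lem:shatter}
For every $k$ and $\gamma\in(0,1)$ there are $\beta,\delta\in(0,1)$ and
$n_0$ such that the following hold whenever $Q\sse[k]$, $|Q|=p\ge2$, and
$P$ is a set of $n\ge n_0$ items.
\begin{enumerate}
\item[(a)] Let $\R$ be a set of allocations with weights in $[0,1]$, and
let $\lambda>1$. Suppose the $\pi\in Q^P$ for which some $x\in\R$ has
$w(x)\agr(\pi,x)\ge(\lambda+\gamma)n/p$ have density at least
$e^{-\beta n}$. Then there are $U\sse P$ with $|U|\ge\delta n$ and a
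nonempty $Q'\sse Q$ such that the members of $\R$ of weight at least
$\lambda/|Q'|$ shatter $(U,Q')$.
\item[(b)] Every subset of $Q^P$ of density at least $e^{-\beta n}$
shatters $(U,Q)$ for some $U\sse P$ with $|U|\ge\delta n$.
\end{enumerate}
\end{lemma}

Put $\gamma=\eps/4$, take $\beta,\delta,n_0$ from the lemma, and set
$\kappa=\beta\delta/4$ and $z=\lceil2k/\gamma\rceil$. Choose
$\theta\in(0,1/3]$ so that
\begin{equation}\label{eq:theta}
\xi\ln(e^2/\xi)\le\kappa/4\qquad\text{for all }0<\xi\le3\theta .
\end{equation}
These constants depend only on $k$ and $\eps$. Given $s$ and $d$, set
\[
K=\frac{12}{\kappa}\ln\frac{e^2}{d},\qquad
\ell=\big\lceil\max(n_0,\ s/\delta,\ 3/\beta)\big\rceil .
\]

\subsection{Choosing the Players}\label{sec:players}

Call a triple $(U,Q,t)$, with $Q\neq\emptyset$, \emph{valid} if the
allocations of weight at least $t$ shatter $(U,Q)$. Validity implies
$t\le1$.

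By the hypothesis of Lemma~\ref{lem:anchor}, at least an $\eps/2$
fraction of all $\pi\in[k]^m$ have an $x$ with
$w(x)\agr(\pi,x)\ge(r/k+\eps/2)m=(r+2k\gamma)m/k$. For large $m$,
Lemma~\ref{lem:shatter}(a) therefore gives a valid triple with
$|U|\ge\delta m$ and $t|Q|=r+(2k-1)\gamma$.

As long as possible, move to a valid triple $(U',Q',t')$ with $U'\sse U$
and $|U'|\ge\sqrt{|U|}$, in one of two ways:
\begin{enumerate}
\item[(M1)] $Q'\subsetneq Q$ and $t'|Q'|=t|Q|-2\gamma$;
\item[(M2)] $Q'=Q$ and $t'=(1+\theta)t$.
\end{enumerate}
There are at most $k-1$ moves (M1), so $t|Q|\ge r+\gamma$ throughout.
Hence $|Q|>r\ge1$ throughout. It follows that there are in fact at most
$k-2$ such moves, and that $t|Q|\ge r+3\gamma$. Each move (M2) raises
$t|Q|$ by at least $\theta$. This quantity never exceeds $k$, and moves
(M1) lower it by less than $k$ in total. So there are at most
$2k/\theta$ moves (M2).

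Let $(U,Q,t_0)$ be the final triple, with $N=|U|$ and $p=|Q|$. Then
$p>r$, $t_0p\ge r+3\gamma$ and $t_0\ge1/k$. As the number of moves is
bounded by a constant, $N\ge m^{\Omega(1)}$. Since $k^K=\poly(1/d)$,
taking $m\ge\poly(s/d)$ ensures that
\begin{equation}\label{eq:large}
k^{-K}N\ge\max\big(\sqrt N/\delta,\ \ell/d\big).
\end{equation}

\subsection{Choosing the Anchor}\label{sec:anchor}

\paragraph{The potential.}
For $P\sse U$ and $t\ge t_0$, let $\F_t(P)\sse Q^P$ consist of the maps
that extend to an allocation of weight at least $t$. Let $\rho_t(P)$ be
its density, and put
\[
E(t,P)=\ln\rho_t(P)+\beta|P|/4,\qquad\text{where }\ln0=-\infty.
\]
Fix $(t,P)$ maximizing $t^KE(t,P)$. The value at $(t_0,U)$ is
$t_0^K\beta N/4>0$. The maximum is attained, with $t\le1$, because
rounding $t$ up to the next value of $w$ does not change $E(t,P)$. Write
$n=|P|$, and write $\F,\rho,E$ for the quantities at $(t,P)$. Maximality
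says that
\begin{equation}\label{eq:max}
\rho_{t'}(P')\le\exp\big((t/t')^KE-\beta|P'|/4\big)
\qquad\text{for all }t'\ge t_0,\ P'\sse U.
\end{equation}

We have $\beta n/4\ge E\ge k^{-K}\beta N/4$. So \eqref{eq:large} gives
$\delta n\ge\sqrt N$ and $dn\ge\ell$. Also $\rho\ge e^{-\beta n/4}$,
because $E>0$. By Lemma~\ref{lem:shatter}(b), some $P'\sse P$ of size at
least $\delta n$ has $\rho_t(P')=1$. Then \eqref{eq:max} gives
\begin{equation}\label{eq:linear}
E\ge\kappa n .
\end{equation}

\paragraph{Discarding maps with heavier neighbors.}
Call $\pi\in Q^P$ \emph{outweighed} if some $x$ has
$w(x)\ge(1+\theta)t_0$ and $w(x)\agr(\pi,x)\ge(t_0-\gamma/p)n$. For an
integer $j\in[dn,3\theta n]$, put $t_j=(1+\frac{j}{3n})t$. Call $\pi$
\emph{$j$-bad} if some $x$ with $w(x)\ge t_j$ disagrees with $\pi$ on at
most $j$ items of $P$. A member of $\F$ is \emph{good} if it is not
outweighed and is not $j$-bad for any $j$.

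\begin{claim}\label{cl:good}
The good maps have density at least $\rho/2$.
\end{claim}
\begin{proof}
Suppose the outweighed maps had density at least $e^{-\beta n}$. Apply
Lemma~\ref{lem:shatter}(a) to the allocations of weight at least
$(1+\theta)t_0$, with $\lambda=t_0p-2\gamma>1$. We obtain a shattered
pair $(U',Q')$ with $|U'|\ge\delta n\ge\sqrt N$. If $Q'\ne Q$ this
permits a move (M1), and if $Q'=Q$ it permits a move (M2). Both are
impossible. As $\beta n\ge3$, the outweighed maps therefore have density
less than $e^{-\beta n}\le\rho e^{-3\beta n/4}<\rho/4$.

Now fix $j$ and put $\xi=j/n\in[d,3\theta]$. A $j$-bad map restricts to
a member of $\F_{t_j}(P\setminus J)$ for some $J$ of size $j$. By
\eqref{eq:max}, the density of $j$-bad maps divided by
$\rho=e^{E-\beta n/4}$ is at most
\[
\binom nj\exp\Big(\frac{\beta j}{4}-\big(1-(1+\xi/3)^{-K}\big)E\Big)
\le\exp\Big(n\xi\ln\frac{e^2}{\xi}
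-\frac{\kappa n}{2}\min\Big(1,\frac{K\xi}{3}\Big)\Big).
\]
Here we used $\binom nj\le(e/\xi)^j$, inequality \eqref{eq:linear}, and
$(1+\xi/3)^K\ge1+K\xi/3$. By \eqref{eq:theta} and the choice of $K$,
both $\kappa/2$ and $\kappa K\xi/6$ are at least $2\xi\ln(e^2/\xi)$. So
the right side is at most $e^{-j}$. Its sum over $j\ge dn\ge3$ is less
than $1/4$.
\end{proof}

\paragraph{Finding a large fiber.}
Take any $D\sse P$ of size $\ell$, and let $H=P\setminus D$. This set is
nonempty since $\ell\le dn<n$. By \eqref{eq:max},
$\rho_t(H)\le\rho e^{\beta\ell/4}$. Every good map restricts to a member
of $\F_t(H)$. By Claim~\ref{cl:good}, some $\sigma\in Q^H$ therefore has
at least
\[
\frac{\rho\,p^n/2}{\rho\,e^{\beta\ell/4}p^{n-\ell}}
\ge e^{-\beta\ell}p^\ell
\]
good extensions to $P$. By Lemma~\ref{lem:shatter}(b), their
restrictions to $D$ shatter $(T,Q)$ for some $T\sse D$ with
$|T|\ge\delta\ell\ge s$. This proves part (i) of Lemma~\ref{lem:anchor}.

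For part (ii), fix a good extension $\pi$ of $\sigma$. Suppose that
$w(x)=(1+y)t$ with $y>d$, and that $w(x)(u(x)+\mu)\ge t(1+\mu)$ for some
$\mu\in[0,1/z]$.

\paragraph{Case 1: $y\le\theta$.}
Here $1-u(x)\le(1+\mu)-\frac{1+\mu}{1+y}\le2y$. So $x$ disagrees with
$\pi$ on at most $2yn+\ell\le3yn$ items of $P$. Let
$j=\lfloor3yn\rfloor$. Then $dn\le j\le3\theta n$ and $w(x)\ge t_j$.
Thus $\pi$ is $j$-bad, a contradiction.

\paragraph{Case 2: $y>\theta$.}
Here $w(x)\ge(1+\theta)t_0$, and $w(x)u(x)\ge t-\mu\ge t_0-1/z$. Also
$\agr(\pi,x)\ge u(x)(n-\ell)\ge(u(x)-d)n$. Hence
\[
w(x)\agr(\pi,x)\ge(t_0-2/z)n\ge(t_0-\gamma/p)n .
\]
Thus $\pi$ is outweighed, again a contradiction. This proves
Lemma~\ref{lem:anchor}.

\subsection{Main Result}\label{sec:reduction}

\begin{proof}[Proof of Theorem~\ref{thm:amp}]
We compute a $(1-\eta)$-approximation for $(r+1)$-player instances of
size at most $s$, where $\eta\in(0,1)$. Put $d=\eta/(2zk)$, and take
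$m=\poly(s/\eta)$ as in Lemma~\ref{lem:anchor}. Every perfect profile
has optimum $m$. By averaging, some outcome of the mechanism's initial
coins gives a $w$ satisfying the hypothesis of that lemma. The advice
consists of those coins (as many as are read), the mechanism's own
advice, and the resulting $Q,H,T,\sigma$.

Rename the items and players of the instance to lie in $T$ and $Q$, and
extend the valuations by zero. Let $\Lambda=\sum_iv_i(T)$. We may assume
$\Lambda>0$, and we have $\Lambda/k\le OPT\le\Lambda$. Multiply each
$v_i$ by $|H|$, and let each $j\in H$ be worth $z\Lambda$, additively,
to player $\sigma(j)$ alone. The new valuations lie in $\C$. The new
welfare of $x$, divided by $z\Lambda|H|$, is $u(x)+\nu(x)$, where
$\nu(x)=v(x)/(z\Lambda)$. The maximum of $\nu$ is
\[
\mu=\frac{OPT}{z\Lambda}\in\Big[\frac1{zk},\frac1z\Big].
\]

Run the mechanism, obtaining $x$. By (i) and exact maximization,
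$w(x)(u(x)+\nu(x))\ge t(1+\mu)$. Since $\nu(x)\le\mu$, part (ii) forces
$w(x)\le(1+d)t$. As $u(x)\le1$, we get
\[
\nu(x)\ge\frac{1+\mu}{1+d}-1\ge\mu-2d\ge(1-\eta)\mu .
\]
So $x$ restricts to a $(1-\eta)$-approximate allocation. This proves
part 1.

For part 2, let $s$ bound both the input length and $\Lambda$, and take
$\eta=1/(s+1)$. By integrality, the approximation is exact. The new
instance has integer values bounded by $\poly(s)$, so the mechanism runs
in time $\poly(s)$.
\end{proof}

\paragraph{Two examples.}
The barrier can now hold in the presence of a PTAS. For an $n$-vertex
graph, give a vertex set $S$ the value $n^3|S|$ plus the number of edges
it touches, and take the weakly regular class these valuations generate.
Two identical players encode {\sc Max-Cut}, so the $1/k$ barrier
applies. For a PTAS, ignore the edge terms of graphs with $n>1/\eta$,
which loses at most $k\eta^2\,OPT$. Then enumerate the assignments of
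the at most $k/\eta$ vertices of the other graphs, and give every other
item to a player who values it most.

For a regular example, take the class generated by matroid rank
functions and the valuation that is worth $1$ only when both of two
items are received. Let a matroid of rank $2h$ have its ground set split
into $n$ pairs. One player's value is the rank, and the other counts
complete pairs. Welfare $n+h$ is attainable exactly when some base is a
union of pairs. This is the matroid matching problem, which is NP-hard
for succinctly described matroids~\cite[Chapter 43]{Sch03}. The $1/k$
barrier follows without any inapproximability result.

\section{The Trichotomy}\label{sec:tri}

\begin{lemma}\label{lem:three}
Let $\C$ be flexible and regular. For every $k$, exact $k$-player
welfare maximization over $\C$ reduces in polynomial time to the
three-player problem. The reduction preserves integrality and increases
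values only polynomially.
\end{lemma}
\begin{proof}
If all valuations in $\C$ are additive, the problem is trivial.
Otherwise some $g\in\C$, on a ground set $G$, has an item $a$ whose
marginal value differs between two sets. Pass from one set to the other
an item at a time. We find an item $b$ and a set
$Z\sse G\setminus\{a,b\}$ such that the marginal values of $a$ at $Z$
and at $Z\cup\{b\}$ differ. Call the smaller one $c$ and the larger one
$c+\Delta$. Under flexibility condition (a), we can arrange that $c=0$.
In either case, $v(S)+c|S|$ lies in $\C$ whenever $v$ does.

Given $v_1,\dots,v_k$ on an item set $M$, scale the fixed valuation $g$
so that it is integer-valued and $\Delta>\sum_iv_i(M)$. Make $k$ copies
$j_1,\dots,j_k$ of each $j\in M$. Player 1 has the disjoint union, over
$i$, of $v_i(S)+c|S|$ on the $i$th copies.

For every $j$ and $i<k$, create a \emph{link} with a new item $b_{ji}$.
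Player 2 gets a copy of $g$ in which $(a,b)=(j_i,b_{ji})$. Player 3 gets
a copy in which $(a,b)=(j_{i+1},b_{ji})$. All other items in each copy
of $g$ are new and belong to no other copy. Those corresponding to
$G\setminus(Z\cup\{a,b\})$ are also worth $g(G)+1$ each, additively, to
player 1. Each player's components have disjoint ground sets, so all
three valuations lie in $\C$.

In an optimal allocation, player 1 receives all the items just priced at
$g(G)+1$. Without changing which items $j_i$ she holds, we may assume
that each copy of $Z$ goes to the owner of that copy of $g$, and that
each $b_{ji}$ goes to player 2 or 3. A link then contributes
$g(Z)+g(Z\cup\{b\})$, plus the marginal values of the end items received
by their respective owners. One end has marginal value $c$ and the other
$c+\Delta$. The recipient of $b_{ji}$ determines which is which. Call
the link \emph{satisfied} if the larger value is collected.

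Let $X_i$ be the set of $j$ for which player 1 holds $j_i$. For a number
$C$ independent of the allocation, the welfare is at most
\begin{equation}\label{eq:links}
C+\sum_iv_i(X_i)-\Delta\cdot\#\{\text{unsatisfied links}\}.
\end{equation}
Equality holds when every $j_i$ goes to a player who has it in one of
her components.

Any total allocation of $M$ can be realized with equality and with all
links satisfied. If it gives $j$ to $i$, then give $j_i$ to player 1,
the earlier copies to player 2, and the later copies to player 3, and
assign the link items accordingly. So the new optimum is at least
$C+OPT$.

Conversely, the satisfied links of $j$ use distinct copies of $j$, none
held by player 1. If she held two copies, some link would be
unsatisfied, and \eqref{eq:links} would be less than $C$. So at an
optimum the $X_i$ are disjoint, and $\sum_iv_i(X_i)\ge OPT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
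Let $r$ be the supremum of the numbers of players for which welfare can
be maximized exactly in non-uniform pseudo-polynomial time. One player
is trivial, and players can be added with zero valuations. So
Lemma~\ref{lem:three} gives $r\in\{1,2,\infty\}$.

If $r\ge k$, exact optimization is a MIR mechanism with ratio $1$.
Otherwise, optimize over allocations that serve at most $r$ players, by
trying each set of $r$ players. This is MIR. Its ratio is at least
$r/k$, because the $r$ largest contributions to an optimum sum to at
least $(r/k)OPT$. Part 2 of Theorem~\ref{thm:amp} excludes any better
ratio.

For polynomial-time randomized MIR mechanisms, define $r$ using
polynomial time. Only the last step changes. Given ratio $r/k+\eps$, fix
the coins as before. The initial triple of Section~\ref{sec:players}
shows that the range shatters $\delta m$ items among more than $r$
players. An instance placed on those items and players is solved
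exactly, which contradicts the definition of $r$.

It remains to check the examples. Two coverage players who each count
the edges touched by their vertices encode {\sc Max-Cut}. For two
supermodular players, $v_1(S)+v_2(M\setminus S)$ is supermodular and can
be maximized in polynomial time~\cite{GLS81}. For three, take a graph
with three terminals and $h$ edges. Let $v_i(S)$ count the edges inside
$S$, plus $h+1$ if $S$ contains terminal $i$. This encodes unweighted
three-terminal cut, which is NP-hard~\cite{DJPSY94}. Finally, welfare
maximization for gross substitutes takes polynomial time~\cite{NS06}.
\end{proof}

\section{A Weighted Range for Budgeted Additive Valuations}

In this section we prove Theorem~\ref{thm:example}. Let $\Y$ be a box of
integer vectors of constant dimension. A \emph{labeling} assigns a
vector $c(j,i)$ to each item $j$ and player $i$, in such a way that
$c(x)=\sum_{j:x(j)\ne*}c(j,x(j))$ lies in $\Y$ for every allocation $x$.
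Put $L=8^{\lceil\log_2m\rceil}\le8m^3$. The point of the next lemma,
proved in Appendix~\ref{app:iso}, is that $L$ does not depend on $\Y$.

\begin{lemma}\label{lem:iso}
There is a function $f:[k]^m\to\{0,\dots,L-1\}$, computable in time
$\poly(m,|\Y|)$ from advice of that length, with the following property.
Given any labeling $c$ and any $y\in\Y$, one can list in time
$\poly(m,|\Y|)$ all maximizers of $f$ on $\{x\in[k]^m:c(x)=y\}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
We may assume that $1/\eps\ge2$ is a power of two. Apply the lemma with
$\Y=\{0,\dots,8m^2L/\eps\}^{k+1}$. Give each total allocation the weight
\[
w(x)=1-\eps+\eps f(x)/L,
\]
and give the others weight zero. Maximizing $w(x)v(x)$ has ratio at
least $1-\eps$. We must show how to do so exactly.

Let $v_i(S)=\min(B_i,\sum_{j\in S}a_{ij})+\sum_{j\in S}b_{ij}$. We may
assume that $a_{ij}\le B_i$ and that $V=\max_{i,j}v_i(\{j\})>0$. Put
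$\zeta=\eps V/(8mL)$. Let $c(j,i)$ have $\lfloor a_{ij}/\zeta\rfloor$ in
coordinate $i$, $\lfloor b_{ij}/\zeta\rfloor$ in coordinate $k+1$, and
zeros elsewhere. This is a labeling. If $c(x)=y$, then
\[
0\le v(x)-\Big(\sum_{i\le k}\min(B_i,\zeta y_i)+\zeta y_{k+1}\Big)
\le2m\zeta=\frac{\eps V}{4L}.
\]

Let $x^*$ maximize $w(x)v(x)$. Then $x^*$ is total and
$v(x^*)\ge(1-\eps)V\ge V/2$. If a total $x$ had $c(x)=c(x^*)$ and
$f(x)>f(x^*)$, we would get
\[
w(x)v(x)\ge w(x)v(x^*)-\frac{\eps V}{4L}
\ge w(x^*)v(x^*)+\frac{\eps V}{2L}-\frac{\eps V}{4L},
\]
which is impossible. So $x^*$ is on one of the lists of
Lemma~\ref{lem:iso}. We produce the lists for all $y\in\Y$, evaluate
$w(x)v(x)$ exactly on each entry, and return the best. The same
algorithm, run with one valuation set to zero, gives the VCG payments.
\end{proof}

\appendix

\section{Shattering Results}\label{app:shatter}

We rely on the following result.

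\begin{lemma}[{\cite[Lemma 1.3]{DFK09}}]\label{lem:dfk}
For integers $2\le q\le p$ and $\alpha>0$ there is $\delta>0$ such that
the following holds for large $n$. Let $|P|=n$ and $|Q|=p$, and let $\R$
be a family of maps $P\to Q\cup\{*\}$. Suppose at least half of all
$\pi\in Q^P$ agree with some member of $\R$ on at least
$(\frac{q-1}{p}+\alpha)n$ items. Then $\R$ shatters some $(U,Q')$ with
$|U|\ge\delta n$, $Q'\sse Q$ and $|Q'|=q$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:shatter}]
Put $\alpha=\gamma/k$ and $\beta=\alpha^2/10$. We first show that
``half'' in Lemma~\ref{lem:dfk} can be replaced by ``an $e^{-\beta n}/k$
fraction'', at the cost of a smaller $\delta$. Let $X(\pi)$ be the
largest agreement of $\pi$ with a member of the family. Changing one
coordinate changes $X$ by at most $1$, so McDiarmid's inequality gives
\[
\Pr\big[\,|X-\mathbb{E}X|\ge\alpha n/4\,\big]\le2e^{-\alpha^2n/8}.
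\]
For large $n$ this is less than $e^{-\beta n}/k\le1/2$. So some $\pi$
with $X(\pi)\ge(\frac{q-1}{p}+\alpha)n$ has $X(\pi)$ within $\alpha n/4$
of the mean. Consequently $X\ge(\frac{q-1}{p}+\frac\alpha2)n$ for at
least half of all $\pi$, and Lemma~\ref{lem:dfk} applies. There are
finitely many pairs $q\le p\le k$, so one choice of $\delta$ and $n_0$
serves them all.

Part (b) is the case $q=p$, since $\frac{p-1}{p}+\alpha\le1$.

For part (a), suppose $w(x)\agr(\pi,x)\ge(\lambda+\gamma)n/p$, and let
$q=\lceil\lambda/w(x)\rceil$. As $\lambda>1\ge w(x)$ and
$\agr(\pi,x)\le n$, we have $2\le q\le p$. Moreover $w(x)\ge\lambda/q$,
and
\[
\frac{\agr(\pi,x)}{n}\ge\frac{\lambda}{p\,w(x)}+\frac\gamma p
\ge\frac{q-1}{p}+\alpha .
\]
A single value of $q$ occurs for at least an $e^{-\beta n}/k$ fraction
of all $\pi$. Apply the strengthened lemma to the members of $\R$ of
weight at least $\lambda/q$, restricted to $P$, treating players outside
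$Q$ as $*$.
\end{proof}

\section{Proof of the Tie-Breaking Lemma}\label{app:iso}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
Let $Y=|\Y|$, and let $R$ be the least power of two with $R\ge6kmY$.
Place the items at the leaves of a binary tree of height
$\lceil\log_2m\rceil$ in which every internal node has two children. An
\emph{assignment at} a node maps the items below it to $[k]$.

For each internal node $a$, independently choose a random function $g_a$
from assignments at $a$ to $\{0,1,2\}$. Its values are to be
$YR^6$-wise independent, with
\[
\Pr[g_a(x)\ge1]=R^{-2},\qquad\Pr[g_a(x)=2]=R^{-4}.
\]
For this, evaluate a random polynomial of degree less than $YR^6$ at an
encoding of $x$, over a field of size $2^{km}R^4$, and read $4\log_2R$
bits of the result. The coefficients form the advice.

Set $f_a=0$ at the leaves. At a node $a$ with children $a',a''$, set
\[
f_a(x',x'')=3\big(f_{a'}(x')+f_{a''}(x'')\big)+g_a(x',x'').
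\]
By induction, $f_a<6^h$ at height $h$. So the function $f$ at the root
has values less than $L$.

Fix a labeling $c$. Let $S_a(y)$ be the set of maximizers of $f_a$ among
assignments at $a$ with label $y$. Call the maximizers of
$f_{a'}+f_{a''}$ among these assignments the \emph{candidates}. Since
$0\le g_a<3$, the set $S_a(y)$ consists of the candidates that maximize
$g_a$. Every candidate lies in $S_{a'}(y')\times S_{a''}(y-y')$ for some
$y'\in\Y$. Otherwise one of its halves could be improved without
changing its label. Hence all the sets $S_a(y)$ can be computed from the
leaves upward. This takes polynomial time if each has size at most
$R^3$.

That bound holds at the leaves. Condition on the functions below $a$,
and suppose the bound holds at both children for all labels. There are
then at most $YR^6$ candidates for $S_a(y)$, so $g_a$ is fully
independent on them. If $|S_a(y)|>R^3$, one of three events occurs.
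\begin{enumerate}
\item There are more than $R^3$ candidates and none has $g_a\ge1$. This
has probability at most $(1-R^{-2})^{R^3}\le e^{-R}$.
\item More than $R^3$ candidates have $g_a\ge1$ and none has $g_a=2$.
Conditioning on which candidates have $g_a\ge1$ gives the same bound.
\item More than $R^3$ candidates have $g_a=2$. This has probability at
most $\binom{YR^6}{R^3}R^{-4R^3}\le(eY/R)^{R^3}\le e^{-R}$.
\end{enumerate}
If the size bound fails anywhere, it fails at a node whose children
satisfy it. There are at most $Y^{km}$ labelings, $m$ internal nodes and
$Y$ labels. So the bound holds for all labelings at once, except with
probability at most $3mY^{km+1}e^{-R}\le2^{-m}$.
\end{proof}

The listing procedure is correct for every advice string. Only its
running time depends on the advice being good, so the mechanism of
Theorem~\ref{thm:example} is exactly MIWR, with ratio $1-\eps$, whatever
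the advice.

\end{document}
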